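# Optimal Convergence Rate of Distributed Consensus with Locally Designed Weights on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast distributed consensus can converge when each agent chooses its weights from local information. The network is the largest component of a planar random geometric graph with $N$ nodes and constant supercritical mean degree. The weights are nonnegative and time invariant, and the rate is the spectral gap. Hao and Barooah proposed an asymmetric design for such graphs and suggested that its rate may be independent of $N$. We show that it decays at least polynomially. Moreover, every design in which an agent sees the network only up to distance $c\log N$ has rate $O(1/\log^2N)$, however asymmetric the weights. We match this bound with a design in which each agent knows the coordinates of the nodes within distance $O((\log\log N)^4)$. Distance $C\log N$ suffices for a size-independent rate, and the best rate with asymmetry at most a fixed $\varepsilon\le1/2$ is then of order $\varepsilon^4$. All results hold with probability tending to one.

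## I. Introduction

A consensus protocol brings a network of agents to agreement by having each one repeatedly average its state with those of its neighbors. Such protocols are basic tools in distributed estimation and multi-vehicle coordination [1], [2]. Their usefulness in large networks depends on how the convergence rate scales with the number of agents $N$.

The best symmetric weights can be computed by convex optimization [3], but on geometric graphs they remain diffusive [4]. Lifted Markov chains [5], [6] and momentum [7] use extra memory to compute the average in about $\sqrt N$ iterations on grids and on sufficiently dense random geometric graphs, up to logarithmic factors.

Hao and Barooah [8] observed that if the limit need not be the average, any fixed asymmetry along each axis of a lattice gives a rate independent of $N$. For geometric graphs they proposed a decentralized design based on the directions of a node's neighbors. Their simulations on random geometric graphs suggested that its rate might also stay bounded below, and they asked on which graphs this can be guaranteed.

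There is a known reason for doubt. A random walk with a fixed bias on a percolation cluster is delayed by dead ends [9]–[11]. Those results concern particular reversible walks. They leave open whether another local rule, possibly nonreversible and adapted to the surroundings of each node, can avoid the delay.

In this paper, we answer this question on supercritical random geometric graphs of constant mean degree, which include those simulated in [8]. Call the distance up to which a node sees the network its *horizon*. With probability tending to one, the convergence rate $R$ behaves as follows.

| Weights | Convergence rate |
|---|---|
| Design of [8], with fixed parameter $\varepsilon$ | $R\le N^{-c\varepsilon}$ |
| Best design with horizon between $C(\log\log N)^4$ and $c\log N$ | $R=\Theta(1/\log^2N)$ |
| Best design with horizon at least $C\log N$ and asymmetry at most a fixed $\varepsilon\le1/2$ | $R=\Theta(\varepsilon^4)$ |

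Thus local design can improve the rate of [8] from polynomially small to $1/\log^2N$, and no further until the horizon is logarithmic.

Several ingredients come from earlier work. Dead ends are the traps of [9]–[11], and the coarse graining follows [16], [17]. The circulating weights in our design are a discrete form of convection-enhanced diffusion [12]. Biasing a tree toward its root goes back to [13], and the relation between volume growth and escape time behind the exponent $4$ appears in [14].

Section II formulates the problem. Section III bounds the rate of all local designs, and Section IV gives the optimal designs. Section V lists open questions. Proofs are in the appendix.

## II. Problem statement

Place $N$ nodes independently and uniformly in a square of area $N/\nu$, and join two nodes if their distance is at most $1$. The density $\nu$ is fixed and exceeds the percolation threshold $\nu_c$, which is less than $3.4$ [15]. After rescaling, the random geometric graphs of [8] are the case $\nu=9$. For large $N$ the graph is disconnected, so we run the protocol on its largest component $\mathbf G$.

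The letters $c,C$ denote positive constants that depend only on $\nu$ and may change from line to line. We take $N$ large and write "w.h.p." for "with probability tending to one as $N\to\infty$".

The protocol is
$$x(k+1)=Wx(k),$$
where $W$ is a stochastic matrix and $W_{ij}=0$ unless $i=j$ or $i,j$ are adjacent. Its convergence rate is $R=1-\rho$, where $\rho$ is the largest modulus of an eigenvalue of $W$ after one copy of the eigenvalue $1$ is removed.

**Definition 1.** A *design with horizon* $h\ge1$ is a measurable rule that computes row $i$ of $W$ from $N$, $\nu$, and the coordinates and labels of $i$ and of all nodes within Euclidean distance $h$ of $i$. The labels are independent uniform random variables.

This includes everything the nodes can compute in $h$ rounds of communication with private randomness. The design of [8] has horizon $1$. It is
$$W_{ij}=\frac{g(\theta_{ij})}{\sum_{k\sim i}g(\theta_{ik})},\tag{1}$$
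where $\theta_{ij}$ is the direction from $i$ to $j$. The piecewise linear function $g$ equals $(1+\varepsilon)/4$ on $[0,\pi/2]$ and $(1-\varepsilon)/4$ on $[\pi,3\pi/2]$.

**Definition 2.** The weights have *asymmetry at most* $\varepsilon$ if $W_{ij}\le\kappa W_{ji}$ for all $i,j$, where $\kappa=(1+\varepsilon)/(1-\varepsilon)$.

We allow zero weights on edges. To make them all positive, replace $W$ by $(1-\delta)W+\delta(I-\mathcal L/N)$, where $\mathcal L$ is the unweighted Laplacian. This increases neither the horizon nor the asymmetry. By uniform continuity of the spectrum, it changes $R$ by at most $1/N$ if $\delta=\delta(N)$ is small enough.

The next theorem collects the known percolation results that we use. Diameters of sets of nodes are measured in the maximum norm of the plane.

**Theorem 1** ([16, Prop. 10.13], [17, Thm. 1]). *Consider the graph on a Poisson process of intensity $\nu>\nu_c$ in a square of side $s$.*

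*(a) With probability tending to one as $s\to\infty$, some component comes within distance $1$ of all four sides, and all other components have diameter at most $s/10$.*

*(b) For large $s$, the largest component has at least $cs^2$ nodes with probability at least $1-e^{-cs}$.*

## III. Slow consensus with local weight design

We begin with two technical results. The first says that nodes deep inside a corridor cannot choose weights that work for both of its possible exits.

**Lemma 1.** *Let $p_0,\dots,p_{3\ell}$ be a path. Fix the rows of $W$ at $p_\ell,\dots,p_{2\ell}$, each supported on the node itself and its two neighbors along the path. One end of the path, determined by these rows alone, has the following property. If the $2\ell$ nodes nearest that end have no edges other than those of the path, then their principal submatrix has spectral radius at least $1-4/\ell^2$, whatever the other rows are.*

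Eigenvalue interlacing is not available for nonreversible $W$. The second result replaces it when there are many slow submatrices.

**Lemma 2.** *Let $W$ be stochastic of order at most $N$, and let $0<\eta\le1$. Suppose that at least $\sqrt N$ disjoint index sets have principal submatrices of spectral radius at least $e^{-\eta}$. Suppose also that either*

*(a) these submatrices have real spectra, or*

*(b) they all have order $q$, where $q$ and $\eta$ do not depend on $N$.*

*Then $R\le8\eta$ for large $N$.*

**Theorem 2.** *Every design with horizon at most $c\log N$ satisfies, w.h.p.,*
$$R\le\frac{C}{\log^2N}.$$
*For each fixed $\varepsilon\in(0,1)$, the design (1) satisfies $R\le N^{-c\varepsilon}$ w.h.p.*

**Remark 1.** The first bound allows arbitrary asymmetry, nonreversible weights, and knowledge of absolute positions. The second rules out the size-independent rate suggested in [8] for these graphs. The corridors responsible appear only at very large $N$, so there is no conflict with the simulations reported there.

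## IV. Fast consensus in random geometric graphs

### A. Lattice approximation

We first compare $\mathbf G$ with a lattice that has a few damaged regions. Put
$$L=\lceil\log N\rceil,\qquad w=\lceil\log L\rceil .$$
Divide the square into equal square *blocks* of side $K\in[K_0,2K_0]$, where $K_0$ is a large constant. Distances between blocks are measured in the maximum norm of their indices, so a block has up to eight neighbors.

Divide each block into equal square *cells* of side between $1/3$ and $1/2$. The nodes of a cell are mutually adjacent. For each pair of cells joined by an edge, select the shortest such edge and call its endpoints *ports*. Every cell has a bounded number of ports, and every cell meeting $\mathbf G$ has at least one. A path between ports can be replaced by a path of ports through the same cells.

For a block $a$, let $a^+$ be a $3\times3$ square of blocks containing $a$ and all its neighbors. Call $a$ *good* if it contains a connected set of diameter at least $K/2$ and the graph induced on $a^+$ has exactly one component of diameter at least $K/2$. Otherwise $a$ is *bad*.

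A *defect* is a maximal set of bad blocks connected by steps of length at most $7$. It is *large* if it has at least $w$ blocks. A *patch* is a component of the graph induced by the ports lying within $3$ blocks of a bad block. All ports of a patch are near the same defect, and the patch is *heavy* if that defect is large.

**Lemma 3.** *For $K_0$ large enough, the following hold w.h.p.*

*(a) The large defects meeting any square of $10L\times10L$ blocks have at most $L/100$ blocks in total.*

*(b) Every connected set of diameter at least $2KL$ belongs to $\mathbf G$. Every square of $L\times L$ blocks contains a port of $\mathbf G$.*

*(c) Each block $a$ can be assigned a port $o_a$ of $\mathbf G$, its anchor, with the following property. Let $a,b$ be equal or neighboring blocks, and let each of $i,j$ be an anchor of these blocks or a port of $\mathbf G$ in them. Then either $i,j$ are joined by a path of ports within $7w$ blocks of $a$, or they lie in one heavy patch that is contained within $L/10$ blocks of $a$.*

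*(d) Let $T$ be a rectangle of blocks containing no block of a large defect, and suppose its blocks do not all have the same anchor. Then the first alternative in (c) holds whenever $a,b\in T$, and every path in $T$ whose ends are at least $8w$ blocks apart belongs to $\mathbf G$.*

Both designs also use a Hardy-type inequality, which expresses the benefit of a drift toward a root.

**Lemma 4.** *In a finite rooted tree, let $u^+$ be the parent of $u$. Suppose each vertex has at most $V(k)$ descendants within $k$ generations, itself included. If positive numbers $\psi_u$ satisfy $\psi_{u^+}\ge e^{\theta}\psi_u$ with $\theta>0$, then every function $z$ satisfies*
$$\sum_u\psi_u|z_u-z_{\rm root}|^2\le\Big(\sum_{k\ge0}V(k)e^{-\theta k/2}\Big)\sum_{u\ne{\rm root}}\psi_u|z_u-z_{u^+}|^2 .$$

### B. Weight design for short horizons

The motivation is as follows. A drift of strength $1/L$ is too weak to make any defect a deep trap. However, a pocket of area $L^2$ behind a corridor of length $L$ would still relax in time $L^3$. We therefore strengthen the edges near large defects by a factor $L$. The resulting mass must spread through a planar network of resistance $\log L$, and we remove this last factor by adding small circulations.

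*1) Tiles.* Choose rows and columns of blocks, including the first and last, at spacings between $w^4$ and $2w^4$. They cut the square into rectangular *tiles*, which share their sides. A tile is *clear* if it contains no block of a large defect. A *hub* is the set of blocks within distance $40w$ of a tile corner.

*2) Circuits.* Move each side of a tile inward by $20w$ blocks. A *circuit* of the tile is a closed walk of ports made of four simple paths that stay within $7w$ blocks of the four moved sides, in cyclic order. Each clear tile that has a circuit selects one by a fixed rule. A circuit has $O(w^5)$ steps and visits each port outside the hubs at most once. It stays at least $13w$ blocks from the sides of all tiles.

*3) Gains.* Give port $i$ the first value that applies:
$$m_i=\begin{cases}L&\text{in a heavy patch},\\ w^6&\text{within $7w$ blocks of a side of a tile that is not clear},\\ w^3&\text{in a hub},\\ 1&\text{otherwise.}\end{cases}$$

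*4) Weights.* Let $\psi(x)=\exp((x_1+x_2)/L)$. Write $\psi_i$ for its value at node $i$ and $\psi_T$ for its value at the center of a rectangle $T$. For adjacent ports put
$$S_{ij}=\min(m_i\psi_i,m_j\psi_j),\qquad Q_{ij}=S_{ij}+\sum_T\varphi_T\,n_T(i,j),\qquad \varphi_T=w^3\psi_T,$$
where $n_T(i,j)$ counts the steps from $i$ to $j$ in the circuit selected by $T$. Set
$$\pi_i=2\sum_jQ_{ij},\qquad W_{ij}=Q_{ij}/\pi_i,\qquad W_{ii}=\tfrac12 .\tag{2}$$
A node that is not a port puts weight $1$ on a port of its cell, or on itself if there is none.

Whether a block belongs to a large defect can be decided within distance $O(w)$. Hence this design has horizon $O(w^4)$.

For a function $f$ on the ports of $\mathbf G$, let $v_T$ be the sum of $|f_i-f_j|$ over the steps of the circuit of $T$. Define
$$\mathcal E(f)=\frac12\sum_{i,j}Q_{ij}|f_i-f_j|^2,\qquad J(f)=\sum_T\varphi_Tv_T^2,\qquad \mathcal E^+(f)=\mathcal E(f)+\frac{J(f)}{w^2},$$
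where only circuits in $\mathbf G$ are counted.

**Lemma 5.** *If the conclusions of Lemma 3 hold, every complex $f$ with $\sum_i\pi_if_i=0$ satisfies $\sum_i\pi_i|f_i|^2\le CL^2\mathcal E^+(f)$.*

For general $f$, the term $J(f)/w^2$ can be much larger than $\mathcal E(f)$. We show that this cannot happen for a slowly decaying eigenvector, which gives the next theorem.

**Theorem 3.** *The design (2) has horizon at most $C(\log\log N)^4$ and satisfies, w.h.p.,*
$$R\ge\frac{c}{\log^2N}.$$

### C. Weight design for logarithmic horizons

With horizon $C\log N$, a node can see past every defect. The nodes can then agree on a spanning tree and bias it toward its root.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2]$. The constants below do not depend on $\varepsilon$.*

*(a) Some design with horizon $C\log N$ and asymmetry at most $\varepsilon$ satisfies $R\ge c\varepsilon^4$ w.h.p.*

*(b) W.h.p., every weight matrix on $\mathbf G$ with asymmetry at most $\varepsilon$ satisfies $R\le C\varepsilon^4$.*

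**Remark 2.** On a lattice, asymmetry $\varepsilon$ gives a rate of order $\varepsilon^2$, as does the continuum model of [8]. Part (b) shows that even a centralized design cannot retain this order on $\mathbf G$. With unrestricted horizon, the proof of (a) gives $R\ge c\varepsilon^4$ on every connected unit disk graph in the plane.

## V. Conclusions and future work

On supercritical planar random geometric graphs, we found the optimal order of the consensus rate for horizons between $C(\log\log N)^4$ and $c\log N$. We also showed that a horizon of order $\log N$ is necessary and sufficient for a size-independent rate. As in [8], the consensus value is a weighted average, and the rate describes asymptotic decay rather than the initial transient.

It remains open whether a bounded horizon can attain the rate $1/\log^2N$. Theorem 3 uses the coordinates of all nodes within the horizon, and a version using only a few communication hops would be of interest. Delaunay graphs have no long corridors and need a different analysis.

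## References

[1] J. N. Tsitsiklis, *Problems in Decentralized Decision Making and Computation*, Ph.D. thesis, MIT, 1984.

[2] R. Olfati-Saber, J. A. Fax and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, 2007.

[3] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems Control Lett.*, 2004.

[4] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, 2006.

[5] P. Diaconis, S. Holmes and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, 2000.

[6] W. Li, Y. Zhang and H. Dai, "Location-aided fast distributed consensus in wireless networks," arXiv:0707.0500.

[7] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186.

[8] H. Hao and P. Barooah, "Improving convergence rate of distributed consensus through asymmetric weights," arXiv:1203.2717.

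[9] N. Berger, N. Gantert and Y. Peres, "The speed of biased random walk on percolation clusters," *Probab. Theory Related Fields*, 2003.

[10] A.-S. Sznitman, "On the anisotropic walk on the supercritical percolation cluster," *Comm. Math. Phys.*, 2003.

[11] A. Fribergh and A. Hammond, "Phase transition for the speed of the biased random walk on the supercritical percolation cluster," *Comm. Pure Appl. Math.*, 2014.

[12] A. Fannjiang and G. Papanicolaou, "Convection enhanced diffusion for periodic flows," *SIAM J. Appl. Math.*, 1994.

[13] R. Lyons, "Random walks and percolation on trees," *Ann. Probab.*, 1990.

[14] M. Barlow, T. Coulhon and A. Grigor'yan, "Manifolds and graphs with slow heat kernel decay," *Invent. Math.*, 2001.

[15] P. Hall, "On continuum percolation," *Ann. Probab.*, 1985.

[16] M. Penrose, *Random Geometric Graphs*, Oxford University Press, 2003.

[17] M. Penrose and A. Pisztora, "Large deviations for discrete and continuous percolation," *Adv. Appl. Probab.*, 1996.

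[18] H. L. Montgomery, *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*, AMS, 1994.

[19] Á. Timár, "Boundary-connectivity via graph theory," *Proc. Amer. Math. Soc.*, 2013.

[20] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

## Appendix

We estimate probabilities for a Poisson process of intensity $\nu$ in the square. Every event we need fails with probability $O(1/N)$. The process has exactly $N$ points with probability at least $c/\sqrt N$, so these events also hold w.h.p. in the model of Section II.

### Proof of Lemma 1

By continuity of the spectral radius, the middle rows for which a given end has the stated property form a closed set. We may therefore assume that all weights along the path are positive.

Define $\sigma_j>0$ and $\gamma_j$ by $\sigma_\ell=1$ and
$$\gamma_j=\sigma_jW_{p_jp_{j+1}}=\sigma_{j+1}W_{p_{j+1}p_j}.$$
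Since $\gamma_j\le\sigma_j$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{j=\ell}^{2\ell}\sigma_j\Big)\Big(\sum_{j=\ell}^{2\ell-1}\gamma_j^{-1}\Big)\ge\ell^2 .$$
Choose $k$ so that both $[\ell,k]$ and $[k,2\ell]$ carry at least half of the first sum. The edges on one side of $p_k$ carry at least half of the second. By symmetry, assume
$$\Big(\sum_{j=\ell}^k\sigma_j\Big)r\ge\frac{\ell^2}4,\qquad r=\sum_{j=k}^{2\ell-1}\gamma_j^{-1}.$$
Choose the end $p_0$. This choice uses only the given rows.

Let $A$ be the submatrix on $p_0,\dots,p_{2\ell-1}$. It is self-adjoint with respect to $\sigma$. Put $u_j=1$ for $j\le k$ and $u_j=r^{-1}\sum_{t=j}^{2\ell-1}\gamma_t^{-1}$ for $k<j\le2\ell$. Then
$$\langle u,(I-A)u\rangle_\sigma=\sum_{j<2\ell}\gamma_j(u_j-u_{j+1})^2=\frac1r\le\frac4{\ell^2}\langle u,u\rangle_\sigma .\qquad\blacksquare$$

### Proof of Lemma 2

Choose an even $k$ with $\frac18\log N\le\eta k\le\frac14\log N$. Since $W$ is nonnegative, the given submatrices $A$ satisfy
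$$\sum_A\operatorname{tr}A^t\le\operatorname{tr}W^t\le1+N\rho^t\qquad(t\ge1).\tag{3}$$
In case (a), the left side at $t=k$ is at least $\sqrt Ne^{-\eta k}\ge2$. Hence $N\rho^k\ge1$.

In case (b) we use Turán's second main theorem [18, Ch. 5]. It implies that complex numbers $z_1,\dots,z_q$ with $\max_j|z_j|=1$ satisfy
$$\max_{k<t\le k+q}\Big|\sum_jz_j^t\Big|\ge\big(8e(k+q)\big)^{-q}.$$
Apply this to the rescaled eigenvalues of each $A$, and sum (3) over $k<t\le k+q$. All the traces are nonnegative, so
$$q(1+N\rho^k)\ge\sqrt N\,e^{-\eta(k+q)}\big(8e(k+q)\big)^{-q}\ge N^{1/4-o(1)}.$$
Again $N\rho^k\ge1$. In both cases $R\le-\log\rho\le(\log N)/k\le8\eta$. $\blacksquare$

### Proof of Lemma 3

*Counting defects.* By Theorem 1(a), a block is bad with probability at most $p$, where $p\to0$ as $K_0\to\infty$. Blocks at mutual distance at least $5$ are independent. Thus $k$ given blocks are all bad with probability at most $p^{k/25}$.

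A union of large defects that meet a given square and have $k$ blocks in total consists of at most $k/w$ defects. There are at most $2^k$ choices of their sizes and $(100L^2)^{k/w}$ choices of one block of each in the square. The number of shapes is at most exponential in $k$. Since $w\ge\log L$, there are at most $C_0^k$ such unions, with $C_0$ absolute. Take $C_0p^{1/25}\le e^{-300}$, and sum over $k>L/100$ and over all squares. This proves (a).

In particular, every defect has diameter at most $0.07L$ blocks. By Theorem 1(b) and a Poisson tail bound, we may also assume that $\mathbf G$ is not contained in a square of $10L\times10L$ blocks. The rest of the proof is deterministic.

*Holes.* For a good block $a$, let $\Gamma_a$ be the component of diameter at least $K/2$ in $a^+$. If $a,b$ are good neighbors, then $\Gamma_a$ and $\Gamma_b$ intersect. Any node of $a$ whose component leaves $a^+$ belongs to $\Gamma_a$.

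Call $a$ *live* if it is good and $\Gamma_a\subset\mathbf G$. A good block is live if it meets $\mathbf G$ or has a live neighbor. A *hole* is a connected component of the blocks that are not live. There is a live block outside any square of side $L$ blocks. Indeed, $\mathbf G$ has a path spanning $L$ blocks outside that square, and such a path cannot use only bad blocks.

For a hole $Z$, let $U_Z$ consist of the nodes of $\mathbf G$ in $Z$, together with the sets $\Gamma_a$ for all live blocks $a$ adjacent to $Z$. We claim that $U_Z$ is connected.

We use the following result of [19]. Suppose the cycle space of a finite connected graph is generated by triangles, $Z$ is connected, and $Y$ is a component of its complement. Then the vertices of $Y$ adjacent to $Z$ form a connected set.

This applies to the graph of blocks. For each such $Y$, the sets $\Gamma_a$ with $a\in Y$ adjacent to $Z$ therefore have a connected union. Any excursion of a path of $\mathbf G$ from $Z$ into $Y$ can be rerouted through this union. The claim follows.

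Every node of $U_Z$ lies within $3$ blocks of a bad block. Hence the ports of $U_Z$ lie in one patch. Let $\Delta(Z)$ be its defect. A block of $Z$ with a neighbor outside $Z$ is bad and lies within distance $4$ of $\Delta(Z)$, so it belongs to $\Delta(Z)$.

The complement of the bounding rectangle of $\Delta(Z)$ is connected, contains no such boundary block, and contains a live block. It is therefore disjoint from $Z$. Thus $Z$ lies in that rectangle and has diameter at most $7(|\Delta(Z)|-1)$.

*Conclusions.* A connected set or a square as in (b) does not fit in one hole. It therefore meets a live block, which gives (b).

For live $a$, choose as $o_a$ a port of $\Gamma_a$ in $a$. For all blocks of a hole $Z$, choose the same port of $U_Z$. If both blocks in (c) are live, then $i,j\in\Gamma_a\cup\Gamma_b$. Otherwise one of them lies in a hole $Z$, and $i,j\in U_Z$. The patch containing $i,j$ then lies within $7|\Delta(Z)|$ blocks of $a$. This proves (c).

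In (d), the rectangle $T$ is not contained in a hole. Every hole $Z$ meeting $T$ thus has a boundary block in $T$, so $\Delta(Z)$ is not large. This gives the first alternative in (c). It also shows that a path in $T$ spanning $8w$ blocks meets a live block, and hence belongs to $\mathbf G$. $\blacksquare$

### Proof of Lemma 4

Let $u_k$ be the $k$-th ancestor of $u$, and put $d_v=|z_v-z_{v^+}|$. By Cauchy–Schwarz and $\psi_u\le e^{-\theta k}\psi_{u_k}$,
$$\psi_u|z_u-z_{\rm root}|^2\le\frac1{1-e^{-\theta/2}}\sum_ke^{-\theta k/2}\psi_{u_k}d_{u_k}^2 .$$
Sum over $u$, and use $e^{-\theta k/2}/(1-e^{-\theta/2})=\sum_{j\ge k}e^{-\theta j/2}$. The coefficient of $\psi_vd_v^2$ is at most $\sum_jV(j)e^{-\theta j/2}$. $\blacksquare$

### Proof of Lemma 5

It suffices to treat real $f$. Let $B$ be a rectangle of tiles with sides between $L$ and $6L$ blocks. Within $L$ blocks of $B$, the function $\psi$ is comparable to $\psi_B$. Let $E_B$ be the sum of the terms of $\mathcal E^+(f)$ supported in this region, divided by $\psi_B$. We show that for all tile corners $a,b$ in $B$,
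$$\sum_{i\in B}\pi_i\le CL^2\psi_B,\tag{4}$$
$$|f(o_a)-f(o_b)|^2\le CE_B,\tag{5}$$
$$\sum_{i\in B}\pi_i|f_i-f(o_a)|^2\le CL^2\psi_BE_B.\tag{6}$$

*Step 1: total mass.* The region has $O(L^2/w^8)$ tiles. By Lemma 3(a), it has $O(L)$ tiles that are not clear and $O(L)$ ports in heavy patches. The graph of ports has bounded degree. After division by $\psi_B$, the four gain values and the circuits therefore contribute at most a constant times
$$L\cdot L,\qquad L\,w^5\cdot w^6,\qquad \frac{L^2}{w^8}\,w^2\cdot w^3,\qquad L^2,\qquad \frac{L^2}{w^8}\,w^5\cdot w^3,$$
respectively. This proves (4).

*Step 2: collapsing heavy patches.* Consider the heavy patches $P$ of $\mathbf G$ contained within $L/2$ blocks of $B$. They have $O(L)$ edges in total, each with $S_{ij}\ge cL\psi_B$. By Cauchy–Schwarz, the set
$$\Omega=\bigcup_P[\min_Pf,\max_Pf]$$
has length at most $C\sqrt{E_B}$. Define $F_i=\int_0^{f_i}\mathbf 1_{\mathbb R\setminus\Omega}$. Then $F$ is constant on each of these patches, and
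$$|F_i-F_j|\le|f_i-f_j|,\qquad |F_i-f_i|\le C\sqrt{E_B}.\tag{7}$$

*Step 3: comparing corners.* Let $a,b$ be the ends of a side of a tile $T\subset B$.

If $T$ is not clear, apply Lemma 3(c) along this side. It gives a simple path from $o_a$ to $o_b$ whose edges lie either in collapsed patches or within $7w$ blocks of the side. There are $O(w^5)$ edges of the second kind, each with $S_{ij}\ge cw^6\psi_B$.

If $T$ is clear and $o_a\ne o_b$, apply Lemma 3(d). Joining anchors along the four moved sides shows that $T$ has a circuit, and the selected circuit belongs to $\mathbf G$. It has ports within $27w$ blocks of $a$ and of $b$. These are joined to $o_a$ and $o_b$ inside the hubs by $O(w^2)$ edges with $S_{ij}\ge cw^3\psi_B$. Between the two ports, $f$ changes by at most $v_T$, and $\mathcal E^+(f)$ contains the term $w\psi_Tv_T^2$.

In either case, Cauchy–Schwarz bounds $|F(o_a)-F(o_b)|^2$ by $C/w$ times the part of $E_B$ supported within $40w$ blocks of $T$. These neighborhoods have bounded overlap, so
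$$\sum_{\text{sides }ab}|F(o_a)-F(o_b)|^2\le CE_B/w .$$

The corners in $B$ form a rectangular grid of bounded aspect ratio with $O(L)$ vertices per side. The effective resistance between any two vertices of such a grid is $O(\log L)$ [20, Ch. 2]. Equivalently, the squared difference of any two values is at most $C\log L$ times the sum of squared differences along the edges. Since $\log L\le w$, this and (7) give (5).

*Step 4: the other ports.* Let $i$ be a port of $\mathbf G$ in a tile $T\subset B$, and let $b$ be a corner of $T$. By Lemma 3(c), $i$ is joined to $o_b$ through collapsed patches and $O(w^8)$ edges within $7w$ blocks of $T$. Each of these edges has $S_{ij}\ge c\psi_B$. Hence $|F_i-F(o_b)|^2$ is at most $Cw^8$ times their contribution to $E_B$.

The $\pi$-mass of a tile is at most $CLw^8\psi_B$. The $\pi$-weighted sum of these squared differences over $B$ is therefore at most $CLw^{16}\psi_BE_B\le CL^2\psi_BE_B$. Together with (4), (5) and (7), this proves (6).

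*Step 5: using the drift.* Group the tiles into a rectangular array of *windows* with sides between $L$ and $3L$ blocks. For each window $u$, let $z_u$ be the value of $f$ at the anchor of one of its corners. The parent of a window is its right neighbor, or its upper neighbor if it is in the last column.

Lemma 4 applies with $\theta=1$ and $V(k)=(k+1)^2$. Using (5) on the union of each window and its parent, we get
$$\sum_u\psi_u|z_u-z_{\rm root}|^2\le C\mathcal E^+(f).$$
By (4) and (6), $\sum_i\pi_i|f_i-z_{\rm root}|^2\le CL^2\mathcal E^+(f)$. Replacing $z_{\rm root}$ by the $\pi$-mean of $f$, which is zero, can only decrease the left side. $\blacksquare$

### Proof of Theorem 2

Let $\ell=\lfloor c_1\log N\rfloor$ with $c_1$ small, and let $M=3\ell$. Choose $cN/L^4$ disjoint discs of radius $3L^2$ in the square. In each disc use centered coordinates whose first axis points in direction $\pi/4$. "Left" and "right" refer to this axis.

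*Corridors.* A disc has a *corridor* if the rectangle $[-0.1,\,0.8M+0.1]\times[-2,2]$ contains exactly $M+1$ nodes $p_0,\dots,p_M$, with $p_j$ within $0.01$ of $(0.8j,0)$. This has probability at least $e^{-C\ell}$. The nodes then form an induced path, and $p_2,\dots,p_{M-2}$ have no other neighbors.

An end is *sealed* if the adjoining $1\times4$ rectangle is empty. This has probability $e^{-4\nu}$, and it leaves the nodes at that end with no neighbors off the path.

We next define an event that attaches the right end to $\mathbf G$. Consider a square of side $L^2$. By Theorem 1(a), one of the unit squares along its left side, say $X$, contains a node of a component of diameter at least $L^2/2$ with probability at least $1/(2L^2)$. This event is increasing, as is the event that all sixteen subsquares of $X$ of side $1/4$ are occupied. By the Harris inequality, both occur with probability at least $c/L^2$.

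Place the square so that the midpoint of the left side of $X$ is $(0.8M+0.1,0)$. Call the right end *open* if both events occur, and define an open left end by reflection. A corridor with an open end belongs to $\mathbf G$, by Lemma 3(b).

*An arbitrary design.* Suppose $h\le\ell/2$. Condition on the nodes and labels in the part of the disc with $-0.1\le x_1\le0.8M+0.1$. This determines whether there is a corridor. If there is, it also determines the rows at $p_\ell,\dots,p_{2\ell}$, and hence the end selected by Lemma 1.

The regions beyond the two ends are independent of this information and of each other. The probability of a corridor whose selected end is sealed and whose other end is open is therefore at least $ce^{-C\ell}/L^2$. For small $c_1$ this exceeds $N^{-1/4}$.

These events are independent for different discs. By the Chernoff bound, at least $\sqrt N$ of them occur, except with probability $O(1/N)$. Each gives a nonnegative tridiagonal principal submatrix with spectral radius at least $1-4/\ell^2$. Such matrices have real spectra, so Lemma 2(a) gives $R\le C/\ell^2$.

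*The design (1).* Use corridors whose right end is sealed and whose left end is open. In the middle of such a corridor, the weights to the right and left are $(1+\varepsilon)/2$ and $(1-\varepsilon)/2$. In the notation of Lemma 1, $\sigma_{2\ell}=\kappa^\ell\sigma_\ell$.

The indicator of $p_{\ell+1},\dots,p_M$ has energy $\gamma_\ell\le\sigma_\ell$ and squared norm at least $\sigma_{2\ell}$. The corresponding submatrix thus has an eigenvalue at least $1-\kappa^{-\ell}\ge1-e^{-2\varepsilon\ell}$. Lemma 2(a) gives $R\le16e^{-2\varepsilon\ell}\le N^{-c\varepsilon}$. $\blacksquare$

### Proof of Theorem 3

Nodes that are not ports contribute only zero eigenvalues. On the ports of $\mathbf G$, the matrix $W$ is irreducible. Each row sum of $Q$ equals the corresponding column sum, so $\pi$ is invariant.

Let $1-\mu\ne1$ be an eigenvalue, with eigenvector $f$ normalized by $\sum_i\pi_i|f_i|^2=1$. Then $\sum_i\pi_if_i=0$ and
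$$\mu\pi_if_i=\sum_jQ_{ij}(f_i-f_j).\tag{8}$$
Write $\mathcal E=\mathcal E(f)$ and $J=J(f)$. Multiply (8) by $\bar f_i$ and sum. Taking real parts gives $\operatorname{Re}\mu=\mathcal E$.

In this sum, $S$ contributes a real number in $[0,\mathcal E]$. The increments of $f$ around a circuit add to zero, so in its contribution we may replace $\bar f_i$ by $\bar f_i-\bar f_{i_0}$, for any $i_0$ on the circuit. That contribution then has modulus at most $\varphi_Tv_T^2$. Hence
$$|\mu|\le\mathcal E+J.\tag{9}$$
Since $2W-I$ is stochastic on the ports, $|1-2\mu|\le1$. It follows that
$$|\mu|^2\le\mathcal E,\qquad|1-\mu|^2\le1-\mathcal E.\tag{10}$$

We now bound $J$. With $i$ ranging over the ports of the circuit of $T$, put
$$A_T=\sum_i\pi_i|f_i|^2,\qquad D_T=\sum_i\sum_jQ_{ij}|f_i-f_j|^2 .$$
Different circuits are disjoint, so $\sum_TA_T\le1$ and $\sum_TD_T\le2\mathcal E$.

Split $v_T=v'+v''$, where $v'$ comes from the $O(w^2)$ steps that start in a hub. By Cauchy–Schwarz, $\varphi_Tv'^2\le Cw^2D_T$.

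A circuit port $i$ outside the hubs has $m_i=1$, $\pi_i\le C\varphi_T$, and a unique successor $i'$. By (8),
$$\varphi_T|f_i-f_{i'}|\le|\mu|\pi_i|f_i|+\sum_jS_{ij}|f_i-f_j| .$$
There are $O(w^5)$ such ports, and each has $\sum_jS_{ij}\le C\varphi_T/w^3$. Summing and applying Cauchy–Schwarz gives
$$\varphi_Tv''^2\le Cw^5|\mu|^2A_T+Cw^2D_T .$$
Sum over $T$ and use (9). For some constant $C_1$,
$$J\le C_1w^2\mathcal E+C_1w^5|\mu|(\mathcal E+J).$$

If $C_1w^5|\mu|\le1/2$, then $J\le Cw^2\mathcal E$. Thus $\mathcal E^+(f)\le C\mathcal E$, and Lemma 5 gives $\mathcal E\ge c/L^2$. Otherwise (10) gives $\mathcal E\ge cw^{-10}\ge c/L^2$. In both cases, (10) shows that $|1-\mu|\le1-c/L^2$. $\blacksquare$

### Proof of Theorem 4

*(a)* Order the windows from the proof of Lemma 5 lexicographically. By Lemma 3(b), each window $u$ contains a port of $\mathbf G$, and membership in $\mathbf G$ can be tested within distance $O(L)$. Select one such port $r_u$ by a fixed rule.

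Let $D_u$ be the set of ports joined to $r_u$ by a path of ports within $4L$ blocks of $u$. By Lemma 3(c), $D_u$ contains all ports of $\mathbf G$ in $u$ and in the adjacent windows.

For a port $i$, let $u(i)$ be the last window with $i\in D_{u(i)}$. Its parent is the next port on a shortest path in $D_{u(i)}$ from $i$ to $r_{u(i)}$. If this is undefined, $i$ has no parent.

Passing to the parent either increases $u(i)$, or preserves it and decreases the distance to $r_{u(i)}$. Every window but the last has a later adjacent window, so $i=r_{u(i)}$ is possible only for the last window. We obtain a spanning tree of the ports of $\mathbf G$, computed with horizon $O(L)$.

Attach the remaining nodes of each cell as a path hanging from one of its ports. The degrees of the resulting tree are bounded by an absolute constant $d$. A ball of radius $k$ in the tree meets $O((k+1)^2)$ cells, with $O(k+1)$ nodes in each. Thus $V(k)\le C(k+1)^3$. Set
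$$W_{ii^+}=\frac{1+\varepsilon}{4d},\qquad W_{i^+i}=\frac{1-\varepsilon}{4d},$$
and put the remaining weight on the diagonal.

This matrix is reversible for a measure that grows by the factor $\kappa\ge e^{2\varepsilon}$ from child to parent. Its diagonal is at least $1/2$, so its eigenvalues are nonnegative. Lemma 4 and the variational formula for the second eigenvalue give
$$R^{-1}\le C\sum_{k\ge0}(k+1)^3e^{-\varepsilon k}\le C\varepsilon^{-4}.$$
This estimate holds for any spanning tree of the ports, which proves the last claim of Remark 2. (If all nodes lie in one cell, use a single path.)

*(b)* Let $k=\lceil1/\varepsilon\rceil$. Consider the induced subtree of $\mathbb Z^2$ with

- an axis $(j,0)$, for $-4k\le j\le k+2$;
- teeth $(-4j,t)$, for $1\le j\le k$ and $1\le t\le2k$;
- leaves $(-4j+1,2t)$, for $1\le j,t\le k$.

Scale it by $0.8$. Require one node within $0.01$ of each point of the axis and teeth, and $k$ nodes within $0.01$ of each leaf. Require no other node in the surrounding rectangle, with margin $0.1$ on the right and $2$ elsewhere. Finally, require the right end to be open, as in the proof of Theorem 2.

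For fixed $k$, this has probability at least a positive constant times $L^{-2}$. Hence $\mathbf G$ w.h.p. contains $\sqrt N$ disjoint copies. In a copy, let $p_j$ be the node near $(0.8j,0)$, and call the part to the left of $p_0$ the *comb*. The comb has at least $k^3$ nodes.

Let $W$ have asymmetry at most $\varepsilon$. Its support is symmetric, so $R=0$ unless it is irreducible. In the irreducible case let $\pi$ be its invariant distribution.

Let $Y$ be either the two ends of a bridge or one of the cliques of $k+1$ nodes in the comb. Split $Y$ into its nodes of larger and of smaller $\pi$-value. The edges between the two parts form a cut of $\mathbf G$, so the stationary flows in the two directions are equal and positive. Thus some $i$ in the upper part and $j$ in the lower part satisfy
$$0<\pi_iW_{ij}\le\pi_jW_{ji}\le\kappa\pi_jW_{ij}.$$
Consecutive sorted values of $\pi$ on $Y$ therefore differ by a factor of at most $\kappa$. Each node of the comb, and each of $p_1,\dots,p_k$, is reached from $p_0$ through $O(k)$ bridges and at most one clique. Since $\kappa^k\le C$, all their $\pi$-values are comparable to $\pi_{p_0}$.

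Start the Markov chain $W$ at $p_0$ and kill it at $p_k$. Let $\tau$ be its first return time to $p_0$, with $\tau=\infty$ if it is killed first. The gambler's ruin formula gives
$$\mathbb P(\tau=\infty)=\Big(\sum_{j=0}^{k-1}\frac{\pi_{p_0}}{\pi_{p_j}W_{p_jp_{j+1}}}\Big)^{-1}\le\frac Ck .$$
Excursions into the comb always return, and the expected number of visits to the comb in one excursion from $p_0$ is $\pi(\text{comb})/\pi_{p_0}$. Hence $\mathbb E[\tau;\tau<\infty]\ge ck^3$.

Let $A$ be the submatrix on the comb and $p_0,\dots,p_{k-1}$, and let $\beta$ be its spectral radius. For $1<z<1/\beta$, the series
$$\sum_{t\ge0}z^t(A^t)_{p_0p_0}=\sum_{j\ge0}\big(\mathbb E[z^\tau;\tau<\infty]\big)^j$$
converges. Therefore
$$1>\mathbb E[z^\tau;\tau<\infty]\ge1-\frac Ck+c(z-1)k^3 .$$
It follows that $1/\beta\le1+Ck^{-4}$, so $\beta\ge e^{-\eta}$ with $\eta=C\varepsilon^4$. If $\eta>1$, the claim is trivial. Otherwise Lemma 2(b) gives $R\le8\eta$, simultaneously for all such $W$. $\blacksquare$
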